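\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}
\newtheorem{example}[definition]{Example}
\newtheorem{alg}[definition]{Algorithm}
\numberwithin{equation}{section}

\newcommand{\cl}{\operatorname{cl}}
\newcommand{\relint}{\operatorname{relint}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\lin}{\operatorname{span}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\1}{\mathbf 1}
\newcommand{\cA}{\mathcal A}
\newcommand{\cO}{\mathcal O}
\newcommand{\cF}{\mathcal F}
\newcommand{\cY}{\mathcal Y}
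\newcommand{\dH}{\bar d_H}

\begin{document}
\title{Unbounded convex projections with and without the additional dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of approximating, up to a tolerance $\delta$, the recession cone of a convex projection with image space $\R^a$. One can use scalarizations of the projection itself, or those of an associated multi-objective problem whose image space has one more dimension. We determine what it costs to do without this dimension. For fixed $a\ge3$, the multi-objective route takes $\Theta(\delta^{-(a-2)/2})$ scalarizations in the worst case. The direct route takes $\Theta(\kappa^{a-3}+\delta^{-(a-2)/2})$, where $\kappa$ is a condition number of the recession cone. The two routes are therefore equally efficient in dimension three and in no higher dimension. If the solver supplies improving rays, then for $a\ge4$ the term $\kappa^{a-3}$ becomes $\log\kappa$. The gap persists for problems whose approximate solution needs only one feasible point.
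\end{abstract}

\section{Introduction}

This work is about the number of scalar problems needed to solve an unbounded convex projection. For a convex set $\X\subseteq\R^n$ and a matrix $A\in\R^{a\times n}$, the problem is to
\begin{align}\label{P}\tag{P}
\text{compute }\ \cA=\cl A[\X]=\cl\{Ax : x\in\X\}.
\end{align}
It has an associated multi-objective problem with $a+1$ objectives,
\begin{align}\label{MOP}
\text{minimize } JAx \ \text{ subject to } x\in\X,\qquad\text{where } Jy=\begin{pmatrix}y\\-\1\T y\end{pmatrix}.
\end{align}
The connection was established for polyhedra in~\cite{LW16} and carried over to convex sets in~\cite{SZC18,KR22}.

Kov\'a\v{c}ov\'a and Rudloff~\cite{KR23} proposed to avoid the additional dimension. Their algorithms use the weighted sum, Pascoletti--Serafini and norm minimization scalarizations of~\eqref{P} itself. An unbounded problem is solved in two phases, as in~\cite{WURKH22}: the first approximates the recession cone of $\cA$ up to a tolerance $\delta$, and the second collects feasible points. Correctness is proven in~\cite{KR23} for runs that terminate. For spectrahedral shadows, \cite{DL22} gives a finite algorithm for the first phase when an interior direction of the recession cone is known. For convex vector optimization problems with explicit duals, \cite{KU23} approximates the recession cone through the set of weights with a bounded scalarization, building on~\cite{U18}.

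We ask whether anything is lost by avoiding the additional dimension. We are not aware of an earlier comparison of the best possible algorithms on the two routes. The answer involves a condition number $\kappa$, which for a line-free set measures how close the recession cone comes to containing a line. For fixed $a$, the worst-case number of scalarizations of the best deterministic method for the first phase has the following order.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|c|c}
available scalarizations & $a=3$ & $a\ge4$\\\hline
those of~\eqref{P} & $\delta^{-1/2}$ & $\kappa^{a-3}+\delta^{-(a-2)/2}$\\
those of~\eqref{P}, with improving rays & $\delta^{-1/2}$ & $\log\kappa+\delta^{-(a-2)/2}$\\
Pascoletti--Serafini of~\eqref{MOP} & $\delta^{-1/2}$ & $\delta^{-(a-2)/2}$
\end{tabular}
\end{center}
From dimension four on, no method built from the three scalarizations of~\eqref{P} has a bound in terms of $a$ and $\delta$ alone, while one scalarization of~\eqref{MOP} yields such a bound for all convex sets. Our algorithms need neither the value of $\kappa$ nor a recession direction, and $\cA$ may contain lines.

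The exponent of $\delta$ is the familiar one from the approximation of convex bodies~\cite{Du74,BI75}. For a body with a known interior ball, the corresponding number of membership tests was determined up to logarithmic factors in~\cite{CAG25}. Logarithmic upper bounds for finding an interior point of a cone from a separation oracle are also standard, see e.g.~\cite{DVZ20}. The contribution of this paper is the exact dependence on $\kappa$ and the threshold between dimensions three and four.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $B$ for the closed Euclidean unit ball of the space or subspace under consideration. The vector of ones is $\1$. The \textit{polar cone} of $G\subseteq\R^a$ is $G^\circ=\{y: c\T y\le0\ \ \forall c\in G\}$. Closed convex cones are compared in the \textit{truncated Hausdorff distance}
$$\dH(K,L)=d_H(K\cap B,L\cap B).$$
If $K\subseteq L$, it equals $\max\{\dist(y,K):y\in L\cap B\}$. By~\cite[Theorem 1]{WW67},
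\begin{align}\label{iso}
\dH(K,L)=\dH(K^\circ,L^\circ).
\end{align}
The $\ell_1$ version of $\dH$ is used in~\cite{KR23}. It differs from ours by a factor of at most $2\sqrt a$, which does not affect the orders above. All constants in $O$, $\Omega$ and $\Theta$ depend only on the dimension.

An \textit{$\eta$-net} of a bounded set is a maximal subset whose points have mutual distances at least $\eta$. Every point of the set is within $\eta$ of the net. A net of a subset of $RB\subseteq\R^\ell$ has at most $(1+2R/\eta)^\ell$ points. A net of a sphere of radius $R$ in $\R^\ell$ has $\Theta((1+R/\eta)^{\ell-1})$ points.

\begin{lemma}\label{pierce}
Let $Q\subseteq\R^\ell$ be a compact convex set with interior points and let $\lambda\in(0,1)$. There is a set $\Pi(Q,\lambda)\subseteq Q$ of at most $(1+2\ell/\lambda)^\ell$ points that meets $(1-\lambda)x+\lambda Q$ for every $x\in Q$.
\end{lemma}
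\begin{proof}
By John's theorem there are affine coordinates with $B\subseteq Q\subseteq\ell B$. Each of the sets contains a ball of radius $\lambda$ centered in $Q$, so a $\lambda$-net of $Q$ meets it.
\end{proof}

We will use the center of gravity method, see~\cite{NY83}, in the following form. Let $Q$ be a convex subset of a known ball of radius at most $2$. Suppose that a test at a point $q$ of this ball either confirms $q\in Q$ or returns an affine function that is larger at $q$ than at every point of $Q$. For given $r\in(0,1]$, the method stops after $O(\log(2/r))$ tests, and it finds a point of $Q$ whenever $Q$ contains a ball of radius $r$. We call this a \textit{search with radius $r$}.

\section{Problem formulation and complexity concepts}

Throughout, $a\ge3$, the set $\X$ has non-empty interior, and a point $v\in\relint A[\X]$ is given. We denote by
$$K=\cA_\infty,\qquad C=K^\circ,\qquad W=\Big\{w\in\R^a:\sup_{y\in\cA}w\T y<\infty\Big\}$$
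the recession cone of $\cA$, its polar, and the barrier cone of $\cA$. The cone $W$ is convex, and $\relint C\subseteq W\subseteq C$ by~\cite[Corollary 14.2.1 and Theorem 6.3]{R70}. We recall the solution concept of~\cite{WURKH22,KR23}.

\begin{definition}
A finite set $\cY\subseteq\R^a$ is a \textbf{$\delta$-outer approximation} of $K$ if $K\subseteq\cone\cY$ and $\dH(K,\cone\cY)\le\delta$. Together with a non-empty finite set $\bar X\subseteq\X$, it forms a \textbf{finite $(\epsilon,\delta)$-solution} of~\eqref{P} if
$$\cA\subseteq\conv A[\bar X]+\cone\cY+\epsilon B.$$
\end{definition}

Our algorithms return a finite set $G\subseteq W$ with $\dH(K,G^\circ)\le\delta$. The generators of $G^\circ$ then form a $\delta$-outer approximation. Moreover, $\cA$ lies in a polyhedron with recession cone $G^\circ$, as the second phase of~\cite{KR23} requires.

The next quantity is a version of Goffin's measure~\cite{G80} for the cone $C$.

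\begin{definition}
The \textbf{condition number} of~\eqref{P} is the least $\kappa\ge1$ such that $z+\kappa^{-1}(B\cap\lin C)\subseteq C$ for some $z\in B$.
\end{definition}

Every problem has a finite condition number. If $K\ne\{0\}$ contains no line, then $1/\kappa$ is the cosine of the half-angle of the narrowest circular cone that contains $K$.

A \textit{method} is a deterministic procedure that knows $A$, $v$ and the tolerances, and learns about $\X$ only by passing scalarizations to a solver. All other computations are free and exact. The solver reports that a scalarization is infeasible or unbounded, or else returns its optimal value. In the last case it also returns an optimal solution and a Lagrange multiplier (a dual solution with the same value), as far as these exist. A method has to work for every correct answer of the solver. The scalarizations in the next definition are stated in Section~\ref{sec:scal}.

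\begin{definition}
A \textbf{direct} method may use~\eqref{P1}, \eqref{P2} and~\eqref{P3} with arbitrary parameters. A direct method \textbf{with rays} also receives, for each unbounded problem~\eqref{P1}, a direction $d\in K$ with $w\T d<0$ or the statement that there is none. A \textbf{lifted} method uses only~\eqref{P4}.

We denote by $N_{\rm dir}(\delta,\kappa)$, $N_{\rm ray}(\delta,\kappa)$ and $N_{\rm lift}(\delta,\kappa)$ the least $N$ such that some method of the respective type finds a $\delta$-outer approximation of $K$ with at most $N$ scalarizations, for every problem with condition number at most $\kappa$.
\end{definition}

\section{Scalarizations of~(\ref{P})}\label{sec:scal}

For $p\in\R^a$ and non-zero $w,d\in\R^a$, the \textbf{weighted sum}, \textbf{Pascoletti--Serafini} and \textbf{norm minimization} scalarizations of~\cite{KR23} are
\begin{align}
&\min\{w\T Ax : x\in\X\},\tag{$P_1(w)$}\label{P1}\\
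&\max\{\alpha : x\in\X,\ Ax=p+\alpha d\},\tag{$P_2(p,d)$}\label{P2}\\
&\min\{\|z\| : x\in\X,\ Ax=p+z\}.\tag{$P_3(p)$}\label{P3}
\end{align}
Solving $P_1(-w)$ decides whether $w\in W$. We call this a \textit{weight test} and say that $w$ is accepted or rejected. With rays, the test also decides whether $w\in C$, and if $w\notin C$ it returns $d\in K$ with $w\T d>0$. The next lemma, essentially contained in~\cite[Section 4]{KR23}, provides a \textit{direction test}.

\begin{lemma}\label{dirtest}
Solving $P_2(v,d)$ either confirms $d\in K$ or returns $c\in W$ with $c\T d>0$.
\end{lemma}
\begin{proof}
As $v\in\relint\cA=\relint A[\X]$, the problem is unbounded exactly if $d\in K$, see~\cite[Theorem 8.3 and Corollary 8.3.1]{R70}. Otherwise a multiplier $c$ exists by~\cite[Theorem 28.2]{R70}. The Lagrangian $\alpha+c\T(Ax-v-\alpha d)$ is then bounded above on $\X\times\R$, which means $c\T d=1$ and $c\in W$.
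\end{proof}

For $p,d\in\R^{a+1}$ with $d\ne0$, the Pascoletti--Serafini scalarization of~\eqref{MOP}, in the form used in~\cite{WURKH22}, is
\begin{align}
\max\{\alpha : x\in\X,\ JAx\le p+\alpha d\}.\tag{$P_4(p,d)$}\label{P4}
\end{align}
It examines a whole simplex of directions at once. Let $\Delta=\{y\in\R^a:Jy\le\1\}$, so that $a^{-1/2}B\subseteq\Delta\subseteq2aB$, and let $K^t=K-t\Delta$ for $t>0$.

\begin{lemma}\label{simtest}
Let $u\in\R^a$ and $t>0$. Solving $P_4(Jv+\1,Ju+t\1)$ either confirms $u\in K^t$ or returns $c\in W$ with $c\T y>0$ for all $y\in u+t\Delta$. In the second case, $c\T u>c\T y$ for all $y\in K^t$.
\end{lemma}
\begin{proof}
This is a direction test for the projection with feasible set $\X\times\R^{a+1}_+$ and image $JA[\X]+\R^{a+1}_+$, which has $Jv+\1$ as an interior point. Since $J[\R^a]\cap-\R^{a+1}_+=\{0\}$, the closure of the image is $J[\cA]+\R^{a+1}_+$ and has the recession cone $J[K]+\R^{a+1}_+$, see~\cite[Corollary 9.1.2]{R70}. This cone contains $Ju+t\1$ exactly if $K$ meets $u+t\Delta$, that is, if $u\in K^t$.

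Otherwise Lemma~\ref{dirtest} yields $\lambda\le0$ with $c:=J\T\lambda\in W$ and $\lambda\T(Ju+t\1)>0$. For $y\in u+t\Delta$ we get $c\T y\ge\lambda\T(Ju+t\1)>0$. Finally, $c\T(k-t\xi)\le-tc\T\xi<c\T u$ for $k\in K$ and $\xi\in\Delta$.
\end{proof}

\section{Algorithm for a set with a known interior ball}

We first treat a convex set $D\subseteq\R^\ell$, not necessarily closed, that is given by a membership test and contains a known ball. The initialization below is the simplex exchange of~\cite{L83}. The iteration uses a net on a surrounding sphere, as in~\cite{Du74,BI75,CAG25}. We halve the error in each round, which avoids the logarithmic factors of~\cite{CAG25}. For a different construction by successive scales see~\cite{AFM17}.

For a simplex $S$ with barycentric coordinates $\xi_0,\dots,\xi_\ell$, let $Q(S)=\{y:\max_i|\xi_i(y)|\le5\}$. Set $\Lambda=5\ell(\ell+1)$, $\lambda_0=1/(10\ell+12)$ and $\lambda=1/(6\Lambda)$.

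\begin{alg}\label{algball}
Inner approximation of a bounded convex set $D\subseteq\R^\ell$.
\begin{description}
\item[Input] A membership test for $D$, a ball of radius $r$ in $D$, a tolerance $\epsilon\in(0,1)$.
\item[Initialization]~
\begin{enumerate}
\item Let $S$ be a regular simplex inscribed in the ball.
\item Test the points of $\Pi(Q(S),\lambda_0)$. If an accepted point has $|\xi_i|\ge2$ for some $i$, let it replace the $i$-th vertex of $S$ and repeat this step.
\item Pass to affine coordinates in which $S$ is regular with inscribed ball $B$. Set $P:=S$ and $\eta:=\Lambda$.
\end{enumerate}
\item[Iteration]~
\begin{enumerate}\setcounter{enumi}{3}
\item While $\eta>\epsilon$:
\begin{enumerate}
\item For each $z$ in a $\sqrt\eta$-net of the boundary of $2\Lambda B$, let
$$Q_z=\{y\in P+\eta B:\|y-z\|^2\le\dist(z,P)^2+\eta\}$$
and test $y/(1+2\lambda\eta)$ for all $y\in\Pi(Q_z,\lambda)$.
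\item Replace $P$ by the convex hull of $P$ and the accepted points. Set $\eta:=\eta/2$.
\end{enumerate}
\end{enumerate}
\item[Output] The polytope $P$, in the original coordinates.
\end{description}
\end{alg}

\begin{theorem}\label{thmball}
If $D$ lies in a ball of radius $R$, then Algorithm~\ref{algball} returns $P$ with $P\subseteq D\subseteq P+\epsilon RB$. It uses $O(\log(2R/r)+\epsilon^{-\max\{\ell-1,1\}/2})$ tests.
\end{theorem}
\begin{proof}
Each exchange at least doubles the volume of $S\subseteq D$, so Step 2 takes $O(\log(2R/r))$ tests. We claim that it ends with $D\subseteq Q(S)$. Otherwise some $x\in D\cap Q(S)$ has $|\xi_i(x)|=5$ for some $i$. All points of $(x+S)/2$ then lie in $D$ and have $|\xi_i|\ge2$. If $g$ is the centroid of $S$, then $(1-2\lambda_0)g+2\lambda_0Q(S)\subseteq S$. Hence $(x+S)/2$ contains a point of $\Pi(Q(S),\lambda_0)$, and another exchange would have been made.

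In the new coordinates the vertices of $S$ have norm $\ell$, so $B\subseteq D\subseteq\Lambda B$. We show that Step 4 preserves the inclusion $D\subseteq P+\eta B$. Let $w$ be a unit vector and let $x$ maximize $w\T x$ over $\cl D$. Choose $t\ge\Lambda$ such that $z_0=x+tw$ has norm $2\Lambda$, and choose $z$ in the net with $\|z-z_0\|^2\le\eta$. For every $y$,
\begin{align}\label{lens}
\begin{split}
\|y-z\|^2-\|x-z\|^2&=\|y-x\|^2+2(y-x)\T(z_0-z)+2t\,w\T(x-y)\\
&\ge2t\,w\T(x-y)-\eta.
\end{split}
\end{align}
Taking for $y$ the point of $P$ nearest to $z$ shows $x\in Q_z$. For any $y\in Q_z$ we have
$$\|y-z\|^2\le(\|x-z\|+\eta)^2+\eta\le\|x-z\|^2+8\Lambda\eta,$$
and so $w\T(x-y)\le5\eta$ by~\eqref{lens}.

Now take $y\in\Pi(Q_z,\lambda)$ in $(1-\lambda)x+\lambda Q_z$. Then $y\in\cl D+\lambda\eta B\subseteq(1+\lambda\eta)\cl D$. Thus $\tilde y=y/(1+2\lambda\eta)$ is interior to $D$ and is accepted. It satisfies
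$$w\T(x-\tilde y)\le5\lambda\eta+2\Lambda\lambda\eta\le\eta/2.$$
As $w$ was arbitrary, the new polytope satisfies $D\subseteq P+\frac\eta2B$.

One round takes $O(\eta^{-(\ell-1)/2})$ tests, and summing over the rounds gives the stated bound. Finally, the unit ball of the new coordinates is an ellipsoid inside $D$, so its semi-axes are at most $R$ in the original coordinates.
\end{proof}

For a cone, we apply the algorithm to a bounded number of sections.

\begin{lemma}\label{lemcone}
Let $E$ be a convex cone in a space of dimension $m$, where $2\le m\le a$. Suppose that $E$ contains a known ball $q+rB$ with $\|q\|\le1$ and $r\le1$. For $\delta\in(0,1)$, one can find a finite set $G_0\subseteq E$ with $E\cap B\subseteq\cone G_0+\delta B$ by $O(\log(2/r)+\delta^{-(a-2)/2})$ membership tests.
\end{lemma}
\begin{proof}
Algorithm~\ref{algball} with tolerance $1/20$ gives $P\subseteq E\cap2B\subseteq P+\frac1{10}B$. Consider each $f$ in a $\frac1{10}$-net of the unit sphere for which there is $p\in P$ with $\|p-f\|\le\frac15$. The ball $p+\frac1{10}(q+rB)$ lies in $E\cap\frac75B$, and its center is within $\frac3{10}$ of $f$. Rescaling it gives a known $(m-1)$-dimensional ball of radius $r/13$ in
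$$D_f=\{y\in E\cap2B:f\T y=1\}.$$
Apply Algorithm~\ref{algball} to $D_f$ with $\ell=m-1$ and tolerance $\delta/2$. Let $G_0$ consist of the vertices of the resulting polytopes. A unit vector $y\in E$ is within $\frac1{10}$ of a net point $f$. This point was considered, and $y/f\T y\in D_f$. Therefore $\dist(y,\cone G_0)\le\delta f\T y\le\delta$.
\end{proof}

\section{Algorithms for a general problem~(\ref{P})}

For a general problem no ball is known in $K$ or in $C$. A lifted method can work with the sets $K^t$ instead, which contain a ball around every recession direction.

\begin{alg}\label{alglift}
Lifted method for approximating $K$.
\begin{description}
\item[Input] A tolerance $\delta\in(0,1)$ and the point $v$.
\item[Initialization]~
\begin{enumerate}
\item Set $t:=\delta/(4a+1)$. All tests below are those of Lemma~\ref{simtest}.
\end{enumerate}
\item[Iteration]~
\begin{enumerate}\setcounter{enumi}{1}
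\item For each $f$ in a $\frac1{10}$-net of the unit sphere, work in the hyperplane $H_f=\{y:f\T y=1\}$:
\begin{enumerate}
\item Search for a point of $K^t\cap H_f\cap2B$ with radius $t/\sqrt a$.
\item If a point is found, apply Algorithm~\ref{algball} to $K^{2t}\cap H_f\cap3B$, with the ball of radius $t/\sqrt a$ around this point and tolerance $t/3$. Call the output $P_f$.
\end{enumerate}
\end{enumerate}
\item[Output] The set $G$ of all vectors returned by the tests.
\end{description}
\end{alg}

\begin{theorem}\label{thmlift}
For every problem~\eqref{P}, Algorithm~\ref{alglift} solves $O(\delta^{-(a-2)/2})$ scalarizations and returns $G\subseteq W$ with $\dH(K,G^\circ)\le\delta$.
\end{theorem}
\begin{proof}
The ball in Step 2(b) lies in $K^t-t\Delta=K^{2t}$, so the count follows from Theorem~\ref{thmball}. Let $\tilde K=G^\circ$. Since $K\subseteq\tilde K$ and $G\subseteq\tilde K^\circ$, the outcome of every test is also correct with $\tilde K$ in place of $K$. The guarantees of the search and of Theorem~\ref{thmball} therefore hold for $\tilde K$ as well.

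Let $y\in\tilde K$ be a unit vector, let $f$ be a net point within $\frac1{10}$ of it, and put $\bar y=y/f\T y$. The set $\tilde K^t\cap H_f\cap2B$ contains the ball of radius $t/\sqrt a$ around $\bar y$ in $H_f$. Hence the search for this $f$ succeeded, and
$$\bar y\in P_f+tB\subseteq K^{2t}+tB\subseteq K+\delta B.$$
It follows that $\dist(y,K)\le\delta$.
\end{proof}

A direct method has to find a ball. The idea of the next algorithm is that a bounded number of direction tests produces either a large ball in $K$ or a wide planar sector in $W$. In the second case it suffices to search the spheres in the orthogonal complement of the sector. These have dimension at most $a-3$.

\begin{alg}\label{algdir}
Direct method for approximating $K$.
\begin{description}
\item[Input] A tolerance $\delta\in(0,1)$ and the point $v$.
\item[Initialization]~
\begin{enumerate}
\item Set $G:=\emptyset$ and $\tau:=\delta/4$. Every vector returned by a direction test is added to $G$. Test the directions $\pm d$ for $d$ in a basis of $G^\perp$, starting anew after each rejection, until all are accepted. Set $V:=\lin G$ and $m:=\dim V$. From here on, work in $V$. If $m\le1$, test the unit vectors of $V$ as directions and stop.
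\item Choose an orthonormal basis $b_1,\dots,b_m$ of $V$ with $b_1\in\cone G$. Test the directions $-b_1\pm b_i$ for $i\ge2$. If all are accepted, apply Lemma~\ref{lemcone} to $K\cap V$, using direction tests and the ball $-b_1+m^{-1/2}B$, and stop.
\item Choose a planar sector $H\subseteq\cone G$ of angle $\pi/4$. Let $L:=\lin H$ and let $h$ be the point of norm $3$ on the bisector of $H$.
\end{enumerate}
\item[Iteration]~
\begin{enumerate}\setcounter{enumi}{3}
\item Look for a ball in $W$:
\begin{enumerate}
\item If $m=2$, take $h+B$.
\item If $m=3$, test the weights $h\pm\tau e$, where $e$ is a unit normal of $L$. If one is accepted, take the largest ball in the convex hull of this weight and $h+(B\cap L)$. Otherwise go to Step 6.
\item If $m\ge4$, do the following for $k=1,2,\dots$ and $\rho=2^{-k}$. Let $X_k$ consist of $0$ and of $\frac\rho4$-nets of the spheres $\{x\in V\cap L^\perp:\|x\|=2^{-j}\}$ for $0\le j\le k+1$. For each $x\in X_k$, test the $2m$ weights $h+x\pm\frac\rho4b_i$. As soon as all of them are accepted for some $x$, take the largest ball in their convex hull.
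\end{enumerate}
\end{enumerate}
\item[Finalization]~
\begin{enumerate}\setcounter{enumi}{4}
\item Apply Lemma~\ref{lemcone} to $W$, using weight tests and the ball of Step 4 multiplied by $\frac14$. Add the output to $G$ and stop.
\item Test the weight $-h$. If it is accepted, add it to $G$ and stop. Otherwise let $K_{in}$ denote the cone generated by the directions accepted in this step, initially $\{0\}$. The unit vectors of $(G^\circ\cap L)\setminus K_{in}$ form at most two arcs. While an arc is longer than $\tau$, test its midpoint as a direction.
\end{enumerate}
\item[Output] The set $G$.
\end{description}
\end{alg}

We write $z=z'+z''$ with $z'\in L$ and $z''\perp L$. The following lemma collects the properties of the individual steps.

\begin{lemma}\label{lemdir}
Let $\kappa$ be the condition number of~\eqref{P}. The following holds for Algorithm~\ref{algdir}:
\begin{enumerate}
\item Step 1 takes $O(1)$ tests and gives $V=\lin C$. If the algorithm stops there, then $G^\circ=K$.
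\item The sector in Step 3 exists. Moreover, for $r\ge0$,
\begin{align}\label{shift}
\|z\|\le1\ \text{ and }\ z+rB\subseteq W\quad\Longrightarrow\quad h+z''+rB\subseteq W.
\end{align}
\item Step 4(c) ends after $O(\kappa^{m-3})$ tests with a ball of radius $\Omega(1/\kappa)$.
\item Step 6 ends after $O(\log(2/\delta))$ tests with $\dH(K,G^\circ)\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
\begin{enumerate}
\item Each rejection raises the dimension of $\lin G$. At the end $G^\perp\subseteq K$, so $G\subseteq C\subseteq\lin G$. In particular $K=V^\perp+(K\cap V)$. If $m\le1$, the cones $K$ and $G^\circ$ contain the same unit vectors of $V$ and thus coincide.

\item A rejection in Step 2 returns $c$ with $c\T b_1<|c\T b_i|$, so the angle between $c$ and $b_1$ exceeds $\pi/4$. If it is less than $\pi$, these two vectors generate a sufficiently wide sector. If it equals $\pi$, they generate a half-plane together with any element of $G$ outside their line. Since $3\sin(\pi/8)>1$, we have $h+(B\cap L)\subseteq H\subseteq W$. Adding $h-z'\in W$ to $z+rB$ gives~\eqref{shift}.

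\item Consider the first $k$ with $\rho<1/\kappa$, so that $2^k\le2\kappa$. There is $z\in B$ with $z+\rho B\subseteq\relint C\subseteq W$. If $\|z''\|\le\rho/2$, then $x=0$ succeeds by~\eqref{shift}. Otherwise there are $s\in(\frac12,1]$ and $0\le j\le k+1$ with $\|sz''\|=2^{-j}$. By~\eqref{shift} we have $h+sz''+\frac\rho2B\subseteq W$, so a net point within $\rho/4$ of $sz''$ succeeds. Since $m\ge4$,
$$|X_k|=O\Big(\sum_{j=0}^{k+1}2^{(k-j)(m-3)}\Big)=O\big(2^{k(m-3)}\big).$$
Summing over the rounds proves the claim.

\item Both weights $h\pm\tau e$ were rejected. By~\eqref{shift} with $r=0$, no $z\in W\cap B$ has $\|z''\|=\tau$. Scaling and taking the closure give
\begin{align}\label{thin}
\|z''\|\le\tau\|z\|\quad\text{for all } z\in C.
\end{align}
In particular, $C$ contains no non-zero vector orthogonal to $L$. If $-h\in C$, then $L\subseteq C$ and hence $C=L$. Thus $\cone G=C$ if $-h$ is accepted.

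Suppose that $-h$ is rejected, and let $C'$ be the orthogonal projection of $C$ onto $L$. We claim that $-h\notin C'$. If $z\in C$ had $z'=-h$, then $z''=z+h\in C$ and so $z''=0$. This gives $C=L$ and $-h\in\relint C\subseteq W$, a contradiction. Consequently the polar of $C'$ in $L$, which is $K\cap L$, contains a unit vector.

The cone $G^\circ\cap L$ is a sector of angle at most $3\pi/4$ that contains $K\cap L$. Each test at least halves the arc concerned, and only the first acceptance splits an arc into two. So $O(\log(1/\tau))$ tests are made. At the end every unit vector of $G^\circ\cap L$ is within $\tau$ of $K\cap L$. When no direction was accepted, this follows from $K\cap L\ne\{0\}$.

Let $z\in C\cap B$. By~\eqref{iso}, applied in $L$, there is $g\in\cone G$ with $\|g'\|\le1$ and $\|g'-z'\|\le\tau$. By~\eqref{thin}, $\|g\|\le2$ and $\|z-g\|\le\tau+\tau+2\tau=\delta$. Hence $\dH(C,\cone G)\le\delta$, and~\eqref{iso} completes the proof.\qedhere
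\end{enumerate}
\end{proof}

\begin{theorem}\label{thmdir}
For a problem with condition number $\kappa$, Algorithm~\ref{algdir} solves $O(\kappa^{a-3}+\delta^{-(a-2)/2})$ scalarizations and returns $G\subseteq W$ with $\dH(K,G^\circ)\le\delta$. With rays, $O(\log\kappa+\delta^{-(a-2)/2})$ scalarizations suffice.
\end{theorem}
\begin{proof}
Stops in Steps 1 and 6 are covered by Lemma~\ref{lemdir}. Suppose that the algorithm stops in Step 2. The accepted directions generate a cone containing $-b_1+m^{-1/2}B$, so Lemma~\ref{lemcone} applies and produces $G_0\subseteq K$. The cone $G^\circ\cap V$ contains the same ball and gives the same outcome in every membership test. The lemma therefore also yields $G^\circ\cap V\cap B\subseteq\cone G_0+\delta B$, and so $\dH(K,G^\circ)\le\delta$.

In Step 5 we obtain $\dH(C,\cone G)\le\delta$ and apply~\eqref{iso}. The ball used there has radius $\Omega(\delta)$ if $m\le3$ and $\Omega(1/\kappa)$ if $m\ge4$. Lemmas~\ref{lemcone} and~\ref{lemdir} now give the first count.

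With rays, replace Step 4(c) as follows. For $\rho=2^{-2^k}$, $k=0,1,\dots$, search with radius $\rho/2$ for a point of
$$Q_\rho=\{q\in V\cap2B: q\pm\tfrac\rho2b_i\in C\ \text{ for all } i\}.$$
Membership of $q$ is decided by $2m$ weight tests. A returned ray $d$ satisfies $d\T q>d\T y$ for all $y\in Q_\rho$, as the search requires. Once $\rho\le1/\kappa$, the set $Q_\rho$ contains a ball of radius $\rho/2$. Hence a point $q$ is found after $O(\log(2\kappa))$ tests in total, with $\rho\ge(2\kappa)^{-2}$. The ball of radius $\rho/(4\sqrt m)$ around $q$ lies in $\relint C\subseteq W$, and we continue with Step 5.
\end{proof}

\section{Lower bounds}\label{sec:low}

We now show that none of these bounds can be improved. In this section $A$ is the identity matrix. We use a resisting oracle in the sense of~\cite{NY83}: the answers are chosen while the method runs, and the problem is fixed afterwards.

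The dependence on $\kappa$ is obtained in three steps. First, scalarizations reveal no more about $K$ than weight and direction tests do. Second, weight tests alone are slow in dimension $a-1$. Third, one further coordinate can be used to make the direction tests uninformative.

For the first step, suppose that an adversary replies to weight and direction tests. A polyhedral cone $K$ is \textit{consistent} if all replies are correct for $K$ and $W=K^\circ$. We turn the replies into answers of a solver. Let $v=0$. We keep a polyhedron $\cO$, initially $\R^a$, and a finite set $Y\subseteq\cO$, initially $\{0,\pm e^1,\dots,\pm e^a\}$. To \textit{impose} a vector $c$ means to intersect $\cO$ with the half-space $\{y:c\T y\le\max_{x\in Y}c\T x\}$.
\begin{itemize}
\item For~\eqref{P1}, test the weight $-w$. If it is rejected, report unboundedness and pass on the ray, if there is one. Otherwise impose $-w$ and solve the problem over $\cO$.
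\item For~\eqref{P2}, test the direction $d$. If it is rejected, impose the returned vector. In both cases solve the problem over $\cO$.
\item For~\eqref{P3}, solve the problem over $\cO$.
\end{itemize}
Each returned optimal point is added to $Y$. When~\eqref{P2} is unbounded over $\cO$, one of its feasible points is added to $Y$.

\begin{lemma}\label{simul}
At any time, let $K$ be a consistent polyhedral cone and let $y^*\in\cO$. Then all answers given so far are correct for $\X=\conv(Y\cup\{y^*\})+K$.
\end{lemma}
\begin{proof}
All imposed vectors lie in $K^\circ$, so $\X$ is contained in the current polyhedron $\cO$ and in all earlier ones. Infeasible problems therefore remain infeasible. Feasible bounded problems over $\cO$ have optimal solutions and multipliers. These remain valid for the subset $\X$, because it contains the optimal points.

A problem~\eqref{P1} was declared unbounded only if $-w\notin K^\circ$. A problem~\eqref{P2} was declared unbounded only if $d$ was accepted, and it has a feasible point in $Y$. As $\X_\infty=K$, these answers and the rays are correct.
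\end{proof}

For the second step, let $\ell=a-2\ge2$ and $0<\rho\le\frac13$. Let $\Sigma=\conv\{e^1,\dots,e^\ell\}\subseteq\R^\ell$. For $z\in\Sigma$, $0<r\le\rho$ and $s\ge1$ define the polytope
$$U(z,r,s)=\{u\in\R^\ell:\ r\|u\|_\infty\le1,\ \ z\T u+\rho\|u\|_\infty\le s\}.$$
A \textit{question} asks whether a given affine inequality holds on the whole polytope. A \textit{witness} for a negative answer is a point of the polytope that violates the inequality.

\begin{lemma}\label{needle}
There is an integer $k\ge0$ with $k+1=\Omega(\rho^{-(\ell-1)})$ and the following property. One can fix a finite set of pairs $(z,r)$ and answer any $k$ successive questions, discarding pairs along the way, such that some pair remains and all answers are correct for $U(z,r,s)$, for every remaining pair and every $s\ge1$.

If witnesses are required, the same holds with $k+1=\Omega(\log(1/\rho))$. In both cases all values of $r$ can be taken below any given positive bound.
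\end{lemma}
\begin{proof}
The remaining pairs will form a product $Z\times I$. Without witnesses, start with a maximal set $Z\subseteq\Sigma$ with mutual $\ell_1$ distances at least $13\rho$, and let $k=|Z|-1$. With witnesses, let $Z$ consist of $2^k$ points spaced at $\ell_1$ distance $13\rho$ along an edge of $\Sigma$, with $k$ as large as possible. In both cases let $I$ consist of $2^k$ distinct positive integer powers of $\rho$ below the given bound.

Consider the question $q\T u\le\gamma$. All the polytopes contain the cube $\{\|u\|_\infty\le\frac12\}$. If $\gamma\le0$, they therefore have a common answer and, if needed, a common witness. So let $\gamma=1$, and let $D$ be the $\ell_1$ unit ball. By polarity, the answer for $U(z,r,s)$ is positive exactly if $q$ lies in
$$T(z,r,s)=\conv\big(rD\cup s^{-1}(z+\rho D)\big).$$
Split $I$ into its larger and its smaller half, and let $r_*$ be the least element of the larger half. If $\|q\|_1\le r_*$, answer positively and keep the larger half.

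Otherwise answer negatively and keep the smaller half, on which $r\le\rho\|q\|_1$. For non-empty $Z'\subseteq Z$, all sets $T(z,r,s)$ with $z\in Z'$ and such $r$ lie in
$$T'=\conv\big(\rho\|q\|_1D\cup(\conv Z'+\rho D)\big).$$
Suppose that $q\in T'$. Then $q=\theta z+e$ with $z\in\conv Z'$, $\theta\ge0$ and $\|e\|_1\le\rho(\|q\|_1+\theta)$. As $\|z\|_1=1$, we have $\big|\theta-\|q\|_1\big|\le\|e\|_1$. It follows that $\theta\le2\|q\|_1$, that $\|e\|_1\le3\rho\|q\|_1$, and that
$$\big\|\,q/\|q\|_1-z\,\big\|_1\le6\rho.$$
Without witnesses, apply this to singletons $Z'$: at most one point of $Z$ has to be discarded. With witnesses, split $Z$ into its two halves along the edge. Their convex hulls are $13\rho$ apart, so $q\notin T'$ for one half $Z'$, which we keep. Since $0$ is interior to $T'$, there is $u$ with $q\T u>1\ge\max_{y\in T'}y\T u$. This is a witness for all remaining polytopes.
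\end{proof}

The third step is the proof of the next theorem. The polytopes above are placed at a hidden height, and the adversary rejects directions by exploiting the uncertainty about this height.

\begin{theorem}\label{thmlow}
Let $a\ge4$, $\kappa\ge18\sqrt a$ and $\delta\le1/(31\sqrt a)$. Suppose that, for some finite $N$, a direct method finds a $\delta$-outer approximation of $K$ with at most $N$ scalarizations for every polyhedron with condition number at most $\kappa$. Then it solves $\Omega(\kappa^{a-3})$ weighted sum scalarizations for one of them. For a method with rays, it solves $\Omega(\log\kappa)$.
\end{theorem}
\begin{proof}
Let $\rho=6\sqrt a/\kappa$, and take $k$ and the strategy from Lemma~\ref{needle}, with witnesses if the method uses rays. Assume that the method never solves more than $k$ weighted sum scalarizations. Call $U(z,r,s)$ a \textit{candidate} if the pair $(z,r)$ has not been discarded. Let $U_0$ be a cube containing all initial candidates, and choose $\eta\in(0,1)$ with $N\eta\diam U_0\le\frac14$.

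We write $\R^a=\R\times\R^\ell\times\R$. A point $p=(u,\mu)\in\R^\ell\times\R$ has \textit{height} $\mu$ and stands for the direction $(1,p)$. A vector $c\in\R^a$ is identified with the affine function $c(p)=c\T(1,p)$. The adversary keeps
\begin{itemize}
\item a finite set $S$ of points, initially $\{0\}$;
\item a finite set $G$ of vectors, initially with $G^\circ=\cone(\{1\}\times U_0\times[0,1])$;
\item an interval $M=[\mu_0,\mu_3]$, initially $[\eta^{3^N},1]$.
\end{itemize}
After $j$ tests the following will hold.
\begin{enumerate}
\item[(I1)] Every $c\in G$ is non-positive on $S$, and on $U\times M$ for every candidate $U$.
\item[(I2)] Every $(u,\mu)\in S$ has $0\le\mu\le\mu_0$ and $\dist(u,U)\le j\eta\diam U_0$ for every candidate $U$.
\item[(I3)] Every rejected weight is positive at a point of $S$, or it is positive somewhere on $U\times\{\mu\}$ for every candidate $U$ and every $\mu\in M$.
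\end{enumerate}
These properties hold initially, and they are preserved when $M$ shrinks or candidates are discarded. Before a test, choose $\mu_1,\mu_2$ such that $\mu_0,\mu_1,\mu_2,\mu_3$ is a geometric progression. They cut $M$ into a lower, a middle and an upper third. Each test leaves $M$ unchanged or keeps one of the thirds, so $\mu_1/\mu_2\le\eta$ during the first $N$ tests.

\emph{Test of a weight $w$.} If $w(p)>0$ for some $p\in S$, reject $w$, with the ray $(1,p)$ if one is required. Otherwise put the question $w(u,\mu_1)\le0$ to the strategy.
\begin{itemize}
\item If the answer is positive, accept $w$ and add it to $G$. Keep the lower or the middle third, so that $w(u,\mu)\le w(u,\mu_1)$ for all $\mu\in M$. This is possible because $w$ is affine.
\item If it is negative and no ray is required, reject $w$. Keep the lower or the middle third, so that $w(u,\mu)\ge w(u,\mu_1)$ for all $\mu\in M$.
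\item If it is negative with witness $u$, reject $w$ with the ray $(1,u,\mu_1)$. Add $(u,\mu_1)$ to $S$ and keep the middle third.
\end{itemize}
In the last case the new point lies in $U\times M$ for every candidate $U$. Thus (I1)--(I3) are preserved in all cases.

\emph{Test of a direction $d$.} If $c\T d>0$ for some $c\in G$, reject $d$ and return $c$. Otherwise we may scale $d$ to $(1,p)$ with $p=(u,\zeta)\in U_0\times[0,1]$. Let $Q=\conv\big(S\cup(U_0\times\{\mu_2\})\big)$.
\begin{itemize}
\item If $\zeta>\mu_1$, reject $d$ with the vector $(-\mu_1,0,1)$. Add this vector to $G$ and keep the lower third.
\item If $\zeta\le\mu_1$ and $p\notin Q$, reject $d$ with a vector $c$ that is positive at $p$ and non-positive on $Q$. Add $c$ to $G$. Keep the middle or the upper third, so that $c$ is non-positive on $U_0\times M$.
\item If $\zeta\le\mu_1$ and $p\in Q$, accept $d$. Add $p$ to $S$ and keep the upper third.
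\end{itemize}
Only the distance bound in (I2), in the last case, needs an argument. Write $p=(1-\theta)(u_1,\zeta_1)+\theta(u_2,\mu_2)$ with $(u_1,\zeta_1)\in\conv S$, $u_2\in U_0$ and $\theta\in[0,1]$. Heights are non-negative, so $\theta\le\mu_1/\mu_2\le\eta$. By (I1) we have $u_1\in U_0$, and hence $\|u-u_1\|\le\eta\diam U_0$. The bound follows from the convexity of $\dist(\cdot,U)$.

\emph{Two consistent cones.} Run the method with the answers of Lemma~\ref{simul} until it stops or is about to exceed one of the bounds $N$ and $k$. Choose a remaining pair $(z,r)$ and a height $\mu\in M$. For $s=1,2$ let
$$K_s=\cone\big\{(1,p):p\in S\cup(U(z,r,s)\times\{\mu\})\big\}.$$
Both cones are consistent by (I1) and (I3). By (I2), every generator $(1,u,\zeta)$ of $K_s$ satisfies
\begin{align}\label{gen}
0\le\zeta\le1,\qquad z\T u+\rho\|u\|_\infty\le s+\tfrac14(1+\rho)\le s+\tfrac13.
\end{align}
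Therefore $K_s^\circ$ contains the ball of radius $\rho/\sqrt a$ around $(-5,z,0)$, a point of norm at most $6$. Lemma~\ref{simul} now provides two polyhedra with recession cones $K_1$ and $K_2$ and condition numbers at most $\kappa$, for which all answers are correct. So the method has stopped, and its output is within $\delta$ of both cones.

However, $y=(1,\frac32\1,\mu)$ lies in $K_2$, and $c=(-\frac43,z,0)$ lies in $K_1^\circ$ by~\eqref{gen}. We obtain
$$\dH(K_1,K_2)\ge\frac{c\T y}{\|c\|\,\|y\|}\ge\frac{1/6}{\frac53\cdot\frac32\sqrt a}=\frac1{15\sqrt a}>2\delta,$$
a contradiction. Hence at least $k+1$ weighted sum scalarizations are needed, and $\ell-1=a-3$ gives the claim.
\end{proof}

\begin{remark}
The number $N$ in Theorem~\ref{thmlow} is arbitrary, so no bounded number of Pascoletti--Serafini or norm minimization scalarizations can replace the weighted sums. The first phase of~\cite{KR23}, Algorithm 6.1 there, solves only $2a$ weighted sum scalarizations. For $a\ge4$, small $\delta$ and large $\kappa$, it thus admits no bound in terms of $a$, $\delta$ and $\kappa$.
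\end{remark}

The dependence on $\delta$ follows from the classical packing of caps~\cite{Du74}, used for membership tests in~\cite{CAG25}.

\begin{lemma}\label{caps}
Let $\kappa\ge2$ and $\delta\le1/(31\sqrt a)$. Each of $N_{\rm dir}$, $N_{\rm ray}$ and $N_{\rm lift}$ is $\Omega(\delta^{-(a-2)/2})$.
\end{lemma}
\begin{proof}
Let $K_0=\{(t,u)\in\R\times\R^{a-1}:\|u\|\le t\}$. Take a $2\sqrt{10\delta}$-net $u_1,\dots,u_N$ of the unit sphere of $\R^{a-1}$, so that $N=\Omega(\delta^{-(a-2)/2})$. Let
$$K_j=\{(t,u)\in K_0:u_j\T u\le(1-5\delta)t\}.$$
A point of $K_0\setminus K_j$ has $\|u/t-u_j\|^2<10\delta$, so these sets are disjoint. The unit vector $(1,u_j)/\sqrt2$ shows that $\dH(K_0,K_j)\ge\frac52\delta$. All these cones have condition number at most $\sqrt2$.

Run a method on $\X=K_0$ with $v=(1,0)$. Every feasible bounded scalarization has an optimal solution. Every unbounded one is unbounded along a half-line in $K_0$. Its direction is an improving ray for~\eqref{P1} (the returned one, if any), the vector $d$ for~\eqref{P2}, and some $k\in K_0$ with $Jk\le d$ for~\eqref{P4}.

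If fewer than $N$ scalarizations are solved, some $K_j$ with $j\ge1$ contains all these directions. For large $R$, the set $\{(t,u)\in K_0:u_j\T u\le(1-5\delta)t+R\}$ contains the half-lines, and it coincides with $K_0$ near $v$ and near all returned optimal points. All answers are then correct for this set too. Its recession cone is $K_j$, so the output is wrong for one of the two problems.
\end{proof}

Together, the results above give the table from the introduction.

\begin{theorem}\label{main}
Let $a\ge3$, $\kappa\ge2$ and $0<\delta\le1/(31\sqrt a)$. Then
\begin{align*}
N_{\rm lift}(\delta,\kappa)&=\Theta\big(\delta^{-(a-2)/2}\big),\\
N_{\rm dir}(\delta,\kappa)&=\Theta\big(\kappa^{a-3}+\delta^{-(a-2)/2}\big),\\
N_{\rm ray}(\delta,\kappa)&=\begin{cases}\Theta\big(\delta^{-1/2}\big)&\text{if }a=3,\\ \Theta\big(\log\kappa+\delta^{-(a-2)/2}\big)&\text{if }a\ge4.\end{cases}
\end{align*}
\end{theorem}
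\begin{proof}
The upper bounds are Theorems~\ref{thmlift} and~\ref{thmdir}, together with $N_{\rm ray}\le N_{\rm dir}$. The lower bounds are Theorem~\ref{thmlow} and Lemma~\ref{caps}. If $a=3$ or $\kappa<18\sqrt a$, the terms in $\kappa$ are bounded and Lemma~\ref{caps} suffices.
\end{proof}

\section{Example}

Theorem~\ref{main} concerns the first phase only. One might suspect that the difficult problems need so many feasible points that the second phase dominates on either route. The following example shows that the gap persists for complete solutions.

\begin{example}
Let $a$, $\kappa$ and $\delta$ be as in Theorem~\ref{thmlow}. Set $\beta=1/(8\sqrt a)$, $\nu=(1+8/\beta)^a$ and $\gamma=\beta\delta/(24\nu)$. Let $A$ be the identity matrix. Let $\cF$ be the class of polyhedra $\X$ with condition number at most $\kappa$ for which there are a unit vector $e$ and a point $y^*\in\X$ such that
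\begin{enumerate}
\item[(a)] on $C\cap B$, the minimum of $e\T c$ is at least $-\gamma$ and the maximum is at least $\beta$;
\item[(b)] $y^*$ maximizes $c\T y$ over $\X$ for every $c\in C\cap2B$ with $e\T c\ge\gamma$.
\end{enumerate}
Neither $e$ nor $y^*$ is known to the method. We claim that, for every $\epsilon>0$, a finite $(\epsilon,\delta)$-solution with a single feasible point can be found on $\cF$ by $O(\delta^{-(a-2)/2})$ problems~\eqref{P4} and one weighted sum. In contrast, every direct method needs $\Omega(\kappa^{a-3})$ scalarizations in the worst case on $\cF$, and $\Omega(\log\kappa)$ with rays.

For the first claim, run Algorithm~\ref{alglift} with tolerance $\delta/2\le\beta/4$. A $\frac\beta4$-net of $\cone G\cap B$ has at most $\nu$ points, one of which has $e\T c\ge\beta/2$. Its mean $\bar c$ therefore satisfies $e\T\bar c\ge\beta/(2\nu)-\gamma$. Let $G'$ be a $\frac\delta4$-net of $\cone G\cap B$, translated by $\frac\delta4\bar c$. Then $G'\subseteq C\cap2B$, every point of $C\cap B$ is within $\delta$ of $G'$, and each $c\in G'$ has
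$$e\T c\ge\frac{\beta\delta}{8\nu}-2\gamma=\gamma.$$
By (b), $y^*$ maximizes all $c\in G'$ at once. So does any optimal solution $x$ of $P_1(-\sum_{c\in G'}c)$. Hence $\X\subseteq x+(G')^\circ$, and $\{x\}$ forms a finite $(\epsilon,\delta)$-solution together with the generators of $(G')^\circ$.

For the second claim, we show that the two polyhedra in the proof of Theorem~\ref{thmlow} can be chosen in $\cF$. Take all values of $r$ below $\gamma/3$. Let $d^\pm=(1,\pm\1/r,\mu)$ and $e=d^+/\|d^+\|$, and note that $1/r\le\|d^+\|\le\sqrt a/r$. We have $d^-\in K_s$ and $\|d^++d^-\|\le3$, so $e\T c\ge-3r\ge-\gamma$ on $K_s^\circ\cap B$. By~\eqref{gen}, the vector $c=\frac14(-3,z,0)$ lies in $K_s^\circ\cap B$, and $c\T d^+\ge1/(8r)$. This proves (a).

Since $\1/r$ belongs to the candidate $U(z,r,2/r)$, property (I1) shows that all imposed vectors are non-positive on $d^+$. Thus $y^*=Re$ lies in $\cO$ for every $R\ge0$ and may be used in Lemma~\ref{simul}. For $R\ge2\max_{y\in Y}\|y\|/\gamma$, property (b) holds.
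\end{example}

\section{Conclusions}

We determined, up to constants depending on the dimension, how many scalarizations are needed to approximate the recession cone of a convex projection. In dimension three, the scalarizations of the projection are as efficient as those of the associated multi-objective problem. In dimension $a\ge4$, they cost an additional $\kappa^{a-3}$ in the worst case, or $\log\kappa$ with improving rays.

The advantage of the multi-objective problem comes from the inequality in~\eqref{P4}, which tests a simplex of directions where~\eqref{P2} tests a single one. It can be kept without handling any polyhedron in $\R^{a+1}$: in Algorithm~\ref{alglift}, the additional dimension appears only in the constraints of the scalar problems.

The results concern deterministic methods with an exact solver, and no attempt was made to optimize the constants. The polyhedra in Section~\ref{sec:low} involve numbers of very different magnitudes, so the lower bounds are not statements about running time in terms of input length. They also do not apply to methods that use an explicit description of $\X$, such as that of~\cite{KU23}.

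\end{document}
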